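\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Bearing-based Formation with Smooth Rejection of Disturbances from Nonlinear Exosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which disturbances can be rejected exactly by a smooth bearing-based control law in an undirected, localizable leader-follower formation of double integrators. The laws are finite-dimensional and time-invariant, and use noise-free measurements that include each follower's own velocity. Their state starts from a prescribed value and must remain bounded. For every finite $r\ge1$, we prove that a stationary class of disturbances can be rejected with uniform exponential convergence by a $C^r$ law if and only if it is generated by a $C^r$ exosystem on a compact set and satisfies a predictability condition. Every real analytic exosystem, chaotic or not, satisfies this condition on compact sets, with no observability, immersion or excitation hypothesis. Moreover, one $C^r$ law asymptotically rejects the outputs of all its bounded solutions without knowing their bounds. This covers unknown polynomial exosystems of known dimension and degree. The law can be made $C^\infty$ if the analytic exosystem evolves in a known compact invariant set given by analytic inequalities, or if it is polynomial and evolves in an unknown member of a nested polynomial family of such sets. In contrast, there is a $C^\infty$ exosystem for which no locally Lipschitz law works.
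\end{abstract}

\section{Introduction}

In bearing-based formation control, the desired pattern is prescribed by the directions between neighboring agents, so that a few leaders can move and resize the whole group. The condition under which the bearings and the leaders determine the followers was found in \cite{zz16}, and tracking laws for double integrators were given in \cite{zz17}.

With disturbances, the available results fall into two groups. Discontinuous laws reject bounded, uniformly continuous disturbances. The bound is known in \cite{trinh21} and unknown in the recent work \cite{trinh26} on leaderless single integrators, whose smooth variants give only ultimate boundedness. Smooth laws exactly reject constant disturbances \cite{zz17} and, as Cheng and Huang \cite{cheng23} showed, trigonometric polynomials whose amplitudes, phases and frequencies are all unknown. The same type of compensator has since been developed for nonlinear plants \cite{he26}, still for trigonometric polynomials. It is natural to ask how much further a smooth law can go.

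The same question arises in output regulation. A regulator must contain a model of the disturbance \cite{bi03,sontag03}, but the converse statements need extra hypotheses or give up smoothness. Reference \cite{bi04} assumes that the steady-state input solves an explicit differential equation with a locally Lipschitz right-hand side. Reference \cite{mpi07} removes this immersion assumption, but its regulator is only guaranteed to be continuous, and recent learning designs also build on a continuous steady-state map \cite{wang26}. Sufficient conditions for a locally Lipschitz design are given in \cite{ipm10}. On the negative side, smooth finite-dimensional regulators cannot in general stay exact under arbitrary $C^0$-small perturbations \cite{bin23}.

In this paper, we study this question for control laws of the form used in \cite{cheng23}, with a bounded compensator state. The formation is undirected and localizable. Our results are as follows.
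\begin{enumerate}
\item For finite $r\ge1$, a stationary class of disturbances can be rejected with uniform exponential convergence by a $C^r$ law if and only if it is generated by a $C^r$ exosystem and is predictable (Theorem~\ref{th1}).
\item For any real analytic exosystem and any finite $r$, a $C^r$ law achieves any exponential rate if a bound on the exosystem state is known. It achieves asymptotic rejection if that state is bounded but the bound is unknown (Theorem~\ref{th2}). Analytic cannot be replaced by $C^\infty$ (Proposition~\ref{pr1}).
\item The law can be made $C^\infty$ on a compact invariant set given by analytic inequalities. For polynomial exosystems, this set may be an unknown member of a nested polynomial family (Theorem~\ref{th3}). This covers the disturbances of \cite{cheng23} and, for example, those of a Lorenz system with unknown positive parameters.
\end{enumerate}
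We are not aware of an earlier necessary and sufficient condition of this kind, or of a smooth regulator for general analytic exosystems.

The difficulty is that the map from the observed disturbance to the exosystem state can be singular or multivalued, as it is for a sinusoid of vanishing amplitude. Our compensator evaluates an approximate inverse at an exponentially small amplitude, where it does not harm smoothness, and then enlarges the result by a linear instability. This takes time, and predictability ensures that the answer is still useful when it arrives. We borrow several known tools: generic linear embeddings \cite{syc91}, shifted grids \cite{ostrand65}, the execution of instructions by clocked differential equations \cite{branicky95}, ascending chains of ideals \cite{gk01,fy97}, and the description of subanalytic functions by terms \cite{dmm94}.

These are existence results. Unlike \cite{cheng23}, we prescribe the initial state of the compensator, although that of the agents is arbitrary. We claim no accuracy under measurement noise.

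Section~\ref{s2} sets up the problem, Section~\ref{s3} contains the results and their proofs, and Section~\ref{s4} concludes.

\medskip
\noindent{\em Notation.} $\|\cdot\|$ is the Euclidean norm, $\|d\|_T=\sup_{0\le t\le T}\|d(t)\|$, and $\col$ stacks vectors. A \emph{bump} on an interval is a nonnegative $C^\infty$ function with integral one and compact support in the interior of the interval. Constants $C$ may change from line to line. They, and the constants implied by $O(\cdot)$, do not depend on $t$, on $T$, or on the disturbance.

\section{Preliminaries and Problem Formulation}\label{s2}

\subsection{Preliminaries}

Consider $n$ agents in $\RR^m$, divided into a set $\VV_l$ of leaders and a nonempty set $\VV_f$ of followers. The followers obey
\begin{align}\label{plant}
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i,\qquad i\in\VV_f,
\end{align}
where $u_i$ is the control and $d_i$ the disturbance. The sensing graph is undirected, and $\mathcal N_i$ is the neighbor set of agent $i$. Each edge carries a desired unit bearing $g^*_{ij}=-g^*_{ji}$ and a projector $\Proj_{ij}=I_m-g^*_{ij}g^{*T}_{ij}$.

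A \emph{target formation} is a motion $p_i^*(t)=p_i^*(0)+v_ct$ in which $p_i^*-p_j^*$ has direction $g_{ij}^*$ on every edge. The leaders follow a target formation exactly. Follower $i$ measures its own state and
\begin{align*}
e_i^p=\sum_{j\in\mathcal N_i}\Proj_{ij}(p_i-p_j),\quad
e_i^v=\sum_{j\in\mathcal N_i}\Proj_{ij}(v_i-v_j).
\end{align*}
Let $\tilde p$ and $\tilde v$ stack $p_i-p_i^*$ and $v_i-v_c$ over the followers, and let $\tilde x=\col(\tilde p,\tilde v)$. Stacking $e_i^p$ and $e_i^v$ gives $B_{ff}\tilde p$ and $B_{ff}\tilde v$, where the symmetric positive semidefinite matrix $B_{ff}$ is the follower block of the bearing Laplacian \cite{zz16}.

A \emph{class} is a set $\DD$ of continuous functions $[0,\infty)\to\RR^m$ such that $\{d(\cdot+s):d\in\DD\}\subseteq\DD$ for all $s\ge0$. It is \emph{stationary} if equality holds for all $s\ge0$. For an exosystem
\begin{align}\label{exo}
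\dot w=S(w),\qquad d=h(w),\qquad w\in\RR^q,
\end{align}
and a compact set $K$, let $\DD(K)$ be the class of outputs of the solutions that stay in $K$ for all $t\ge0$. Unknown constant parameters are included in $w$.

\begin{Definition}
A class $\DD$ is \emph{generated by a $C^r$ exosystem} if $\DD\subseteq\DD(K)$ for some $q$, some $C^r$ maps $S,h$ and some compact $K$. It is \emph{predictable}, with parameters $\theta_0\in(0,1)$ and $b>0$, if there is $a>0$ such that, for all large $T$ and all $d,d'\in\DD$,
\begin{align}\label{pred}
\|d-d'\|_{\theta_0T}\le e^{-aT}\ \Longrightarrow\ \|d-d'\|_{T}\le e^{-bT}.
\end{align}
\end{Definition}

\subsection{Problem Formulation}

As in \cite{cheng23}, we consider distributed laws
\begin{subequations}\label{law}
\begin{align}
u_i&=H_i(p_i,v_i,\zeta_i,e_i^p,e_i^v),\\
\dot\zeta_i&=G_i(p_i,v_i,\zeta_i,e_i^p,e_i^v),
\end{align}
\end{subequations}
where $\zeta_i$ is finite-dimensional and $H_i,G_i$ are globally defined. The initial value $\zeta_i(0)$ is a fixed part of the design. The law is called $C^r$, or locally Lipschitz, if all $H_i,G_i$ are. We write $\zeta$ for the stack of the $\zeta_i$.

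\begin{Problem}\label{pb}
Given the desired bearings and a class $\DD$, find a law \eqref{law} such that, for every target formation, every initial state of the followers and all $d_i\in\DD$, the solution exists on $[0,\infty)$, $\zeta$ is bounded, and $\tilde x\to0$.
\end{Problem}

We say that the problem is solved \emph{exponentially}, with rate $\lambda>0$, if
\begin{align}\label{expo}
\|\tilde x(t)\|\le Ce^{-\lambda t},\qquad\|\zeta(t)\|\le C.
\end{align}
Here $C$ may depend on the target formation and the initial state, but not on the $d_i\in\DD$.

\begin{Assumption}\label{as1}
The matrix $B_{ff}$ is positive definite.
\end{Assumption}

\begin{Remark}
Assumption~\ref{as1} is the localizability condition of \cite{zz16}. Boundedness of $\zeta$ is an essential requirement, since otherwise time could be a state and the gain could grow without limit. Only the desired bearings enter \eqref{law}, so the closed loop is defined even if two agents meet. Collision avoidance is not addressed here.
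\end{Remark}

\section{Main Results}\label{s3}

We first describe the compensator. We then treat known and unknown disturbance bounds, and finally $C^\infty$ laws.

\subsection{A scheduled internal model}

Each follower uses
\begin{subequations}\label{base}
\begin{align}
u_i&=-\hat d_i-k_pe_i^p-k_ve_i^v,\\
\dot\eta_i&=-\eta_i+u_i+v_i,\qquad\eta_i(0)=0,\label{eta}
\end{align}
\end{subequations}
where $k_p,k_v>0$ and $\hat d_i$ is an estimate of $d_i$. Equation \eqref{eta} is the first-order case of the canonical compensator of \cite{cheng23}. The formation error obeys
\begin{align}\label{err}
\dot{\tilde x}=A_c\tilde x+B_c\,\col(d_i-\hat d_i),
\end{align}
where
\begin{align*}
A_c=\begin{bmatrix}0&I\\-k_pB_{ff}&-k_vB_{ff}\end{bmatrix},\qquad B_c=\begin{bmatrix}0\\I\end{bmatrix}.
\end{align*}
Under Assumption~\ref{as1}, $A_c$ is Hurwitz. Given $\lambda>0$, so is $A_c+\lambda I$ if $k_p=\lambda k_v$ and $k_v\lambda_{\min}(B_{ff})>2\lambda$.

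We now drop the index $i$. Whatever the control is, the available signal $f=v-\eta$ satisfies
\begin{align}\label{filt}
\dot f=-f+d.
\end{align}
It remains to estimate $d$ from $f$. We do so on a sequence of growing time intervals.

Given $\theta_*\in(0,1)$, put $\gamma=\sqrt{2/(1+\theta_*)}$ and $T_k=\gamma^k$, $k\in\ZZ$. Let $\DD$ be a uniformly bounded class, and let $\bar d$ be its least bound.

\begin{Definition}\label{dpred}
Let $1\le r\le\infty$. A \emph{$C^r$ predictor} for $\DD$, with parameters $(\theta_*,b)$, consists of globally defined $C^r$ maps $F(\theta,\rho,z,f)$ and $Y(z)$, with $F=0$ for $\theta\le0$, and a constant $\bar z$, with the following property. For all large $k$, all $d\in\DD$ and all solutions of \eqref{filt} with $\|f(0)\|\le\bar d+1$, the solution of
\begin{align}\label{mach}
\dot z=F(t/T,1/T,z,f),\quad z(0)=0,\quad T=T_k,
\end{align}
satisfies $\|z\|\le\bar z$ on $[0,T]$ and $\|Y(z)-d\|\le e^{-bT}$ on $[\theta_*T,T]$. Its \emph{order} is the dimension of $z$.
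\end{Definition}

Note that the bound $\|f\|\le\bar d+1$ persists once it holds. Let $\tau=t+1$. We will run a predictor while $\tau\in[T_k,2T_k]$, for every $k$, by using $J$ copies in turn, where $J$ is the least integer with $\gamma^J>6$.

Choose $C^\infty$ functions as follows. Let $\chi_1(s)=1$ for $s\le2$ and $\chi_1(s)=0$ for $s\ge3$. Let $\chi_2(z)=1$ for $\|z\|\le\bar z$ and $\chi_2(z)=0$ for $\|z\|\ge\bar z+1$. Let $\beta$ be a bump on $[1/2,1]$. Since $\gamma<2/(1+\theta_*)$, there is $\varpi\ge0$, supported in $(1+\theta_*,2)$, with $\sum_k\varpi(\tau/T_k)=1$ for all $\tau>0$.

Let $L$ be a Lipschitz constant in $z$ of $\chi_2F$ for $\theta,\rho\in[0,1]$ and $\|f\|\le\bar d+1$. Put
\begin{align*}
\tilde F(s,c_0,z,f)={}&\chi_1(s)\chi_2(z)F(s-1,sc_0,z,f)\\
&-(L+b+1)\beta(s)z.
\end{align*}
With $c_0=1/\tau$ and $j=0,\dots,J-1$, the internal model is
\begin{subequations}\label{im}
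\begin{align}
\dot z_j&=\sum_{k\equiv j\ (\mathrm{mod}\ J)}\tilde F(\tau/T_k,c_0,z_j,f),\label{ima}\\
\hat d&=\sum_k\varpi(\tau/T_k)\,Y(z_{k\bmod J}).
\end{align}
\end{subequations}
As $\tilde F$ vanishes for $s\notin[1/2,3]$, at most one term in \eqref{ima} is nonzero at any time.

To make \eqref{im} time-invariant, let $\omega=2\pi/(J\ln\gamma)$ and add the clock
\begin{align}\label{clock}
\dot c_0=-c_0^2,\quad\dot c_1=-\omega c_0c_2,\quad\dot c_2=\omega c_0c_1,
\end{align}
with $c(0)=(1,1,0)$. Its solution $c=(1/\tau,\cos(\omega\ln\tau),\sin(\omega\ln\tau))$ is bounded. If $c_0$ is regarded as a separate argument, the right-hand sides of \eqref{im} are invariant under $\tau\mapsto\gamma^J\tau$. They are thus $C^r$ functions of $(c_1,c_2)$ on the unit circle, which we extend to the plane by a radial cutoff. Hence \eqref{im} takes the form
\begin{align}\label{im2}
\dot Z=\mathcal F(c,Z,f),\qquad\hat d=\mathcal Y(c,Z),
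\end{align}
where $Z=\col(z_0,\dots,z_{J-1})$ and $\mathcal F,\mathcal Y$ are globally defined and $C^r$.

\begin{Lemma}\label{l1}
Suppose $\DD$ has a $C^r$ predictor with parameters $(\theta_*,b)$.
\begin{enumerate}
\item[(i)] For any $f$, $\|z_j\|$ does not increase while $\|z_j\|\ge\bar z+1$.
\item[(ii)] There is $\tau_0\ge4$ with the following property. Let $d\in\DD$ and $\tau'\ge\tau_0$. If \eqref{im2} holds for $\tau\in[\tau'/4,\tau']$, and $\|f\|\le\bar d+1$ and all $\|z_j\|\le\bar z+1$ at $\tau'/4$, then $\|\hat d-d\|\le2e^{-b\tau'/2}$ at $\tau'$.
\item[(iii)] Under Assumption~\ref{as1}, a $C^r$ law solves Problem~\ref{pb} exponentially with rate $b/2$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Part (i) holds because $\chi_2$ vanishes there.

For (ii), let $\varpi(\tau'/T_k)>0$. Then $(1+\theta_*)T_k<\tau'<2T_k$, so $[T_k/2,T_k]\subset[\tau'/4,\tau']$. On this interval only the last term of $\tilde F$ acts on $z=z_{k\bmod J}$, and it leaves $\|z\|\le(\bar z+1)e^{-(L+b+1)T_k}$ at $\tau=T_k$.

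On $[T_k,\tau']$, $z$ obeys the differential equation in \eqref{mach}, with shifted time and with $\chi_2F$ in place of $F$. The shifted disturbance is in $\DD$, and $\chi_2$ does not affect the solution that starts from zero. By Gronwall's inequality, $z$ stays within $Ce^{-(b+1)T_k}$ of that solution. For large $k$ we get $\|Y(z)-d\|\le2e^{-bT_k}\le2e^{-b\tau'/2}$ at $\tau'$. The estimate $\hat d$ is a convex combination of such values.

For (iii), use \eqref{base}, \eqref{clock} and \eqref{im2} with $Z(0)=0$. Since $\|f(t)\|\le\bar d+e^{-t}\|f(0)\|$, parts (i) and (ii) give $\|\hat d-d\|\le Ce^{-bt/2}$. Choose the gains so that $A_c+(b/2)I$ is Hurwitz. Then \eqref{err} and $\eta=v-f$ give \eqref{expo}.
\end{Proof}

\subsection{The bound of the disturbances is known}

\begin{Lemma}\label{l2}
Let $1\le r<\infty$. Suppose $\DD$ is generated by a $C^r$ exosystem of dimension $q$ and is predictable with parameters $\theta_0,b$. Then, for any $\theta_*\in(\theta_0,1)$, $\DD$ has a $C^r$ predictor with parameters $(\theta_*,b)$ and of order $2q+1+2(q+1)^2$.
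\end{Lemma}

\begin{Proof}
Change $S$ and $h$ outside a neighborhood of $K$ so that they have compact support. Let $\phi^t$ be the flow of $S$, let $d_w(t)=h(\phi^t(w))$, and let $W=\{w\in K:d_w\in\DD\}$. Then $\DD=\{d_w:w\in W\}$. The functions $d_w$ have a common Lipschitz constant $\ell\ge1$, and $\|d_w-d_{w'}\|_T\le e^{O(T)}\|w-w'\|$. Put $N=2q+1$, and let $T$ be large.

\emph{Step 1: $N$ measurements suffice.} Let $\eps=e^{-aT}$, with $a$ from \eqref{pred}. Divide $[0,\theta_0T]$ into $M=\lceil4\ell T/\eps\rceil$ equal intervals. Let $\mathcal Ad\in\RR^{mM}$ list the averages of $d$ against a fixed bump rescaled to each interval. A difference $d-d'$ varies by at most $\eps/2$ on each interval. Therefore
\begin{align}\label{avg}
\|\mathcal A(d-d')\|\le\eps/2\ \Longrightarrow\ \|d-d'\|_{\theta_0T}\le\eps.
\end{align}

Let $Q$ be an $N\times mM$ matrix with independent entries uniform on $[-1,1]$, and let $0<\delta\le\eps/8$. A vector $x$ with $\|x\|\ge\eps/4$ has an entry of modulus at least $\eps/(4\sqrt{mM})$. Conditioning on the other columns of $Q$ shows that $\|Qx\|\le3\delta$ has probability at most $e^{O(T)}\delta^N$.

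The map $w\mapsto\mathcal Ad_w$ and all the maps $w\mapsto Q\mathcal Ad_w$ have a common Lipschitz constant $\Lambda=e^{O(T)}\ge1$. Take a $(\delta/\Lambda)$-net in $W$ with at most $C(\Lambda/\delta)^q$ points. Call a pair $w,w'$ of net points bad if
\begin{align*}
\|\mathcal A(d_w-d_{w'})\|\ge\eps/4,\quad\|Q\mathcal A(d_w-d_{w'})\|\le3\delta.
\end{align*}
A bad pair exists with probability at most $e^{O(T)}\delta^{N-2q}=e^{O(T)}\delta$. This is less than one for $\delta=e^{-a_1T}$ with a large constant $a_1$.

Fix $Q$ with no bad pair, and put $\xi(d)=Q\mathcal Ad$. If $\|\xi(d)-\xi(d')\|\le\delta$, passing to nearby net points gives $\|\mathcal A(d-d')\|\le\eps/4+2\delta\le\eps/2$. By \eqref{avg} and \eqref{pred}, for $d,d'\in\DD$,
\begin{align}\label{sep}
\|\xi(d)-\xi(d')\|\le\delta\ \Longrightarrow\ \|d-d'\|_T\le e^{-bT}.
\end{align}
Moreover, $\xi(d)=\int\Psi_T(t)d(t)\,dt$, where the matrix $\Psi_T$ is $C^\infty$, is supported in $(0,\theta_0T)$, and has $C^{r+1}$ norm $e^{O(T)}$.

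\emph{Step 2: an approximate inverse.} For $l=0,\dots,N$, consider the grid of unit cubes with vertices in $(\ZZ+\frac{l}{N+1})^N$. A real number is closer than $1/(2N+2)$ to at most one of the sets $\ZZ+\frac l{N+1}$. Thus every point of $\RR^N$ is at least that far from the walls of one of the grids. Hence there are periodic $C^\infty$ functions $\pi_l,\sigma_l:\RR^N\to[0,1]$ such that $\sum_l\pi_l=1$, $\sigma_l=1$ wherever $\pi_l>0$, and $\sigma_l=0$ near the walls of grid $l$.

Rescale the grids and these functions so that the cubes have diameter $\delta$. To each open cube assign a point $w\in W$ with $\xi(d_w)$ in that cube, or the point $0$ if there is none. Let $w_l(\xi)$ be $\sigma_l(\xi)$ times the point assigned to the cube of grid $l$ that contains $\xi$, and let $w_l=0$ on the walls. The map
\begin{align*}
\Gamma_T=\col(\pi_0,w_0,\dots,\pi_N,w_N)
\end{align*}
is $C^\infty$, is bounded uniformly in $T$, and has $C^r$ norm $e^{O(T)}$. By \eqref{sep}, for $d\in\DD$ and $\xi=\xi(d)$,
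\begin{align}\label{blend}
\Big\|\sum_l\pi_l(\xi)\,d_{w_l(\xi)}-d\Big\|_T\le e^{-bT}.
\end{align}

\emph{Step 3: the dynamics.} Take $\theta_0<\theta_1<\theta_2<\theta_*$ and bumps $\beta_1$ on $[\theta_0,\theta_1]$ and $\beta_2$ on $[\theta_1,\theta_2]$. Let $\varsigma$ be $C^\infty$ and nondecreasing, with $\varsigma=0$ for $\theta\le\theta_2$ and $\varsigma(\theta)=\theta$ for $\theta\ge\theta_*$. Let $z=\col(x,y)$, where $x\in\RR^N$ and $y=\col(\hat\pi_0,\hat w_0,\dots,\hat\pi_N,\hat w_N)$. With $\theta=t/T$, define
\begin{subequations}\label{crp}
\begin{align}
\dot x={}&e^{-a_2T}(\Psi_T-\Psi_T')(\theta T)\,f,\label{crpa}\\
\dot y={}&T^{-1}e^{-a_3T}\beta_1(\theta)\Gamma_T(e^{a_2T}x)+a_3\beta_2(\theta)y\notag\\
&+\varsigma'(\theta)\,\col(0,S(\hat w_0),\dots,0,S(\hat w_N)),\label{crpb}
\end{align}
\end{subequations}
and $Y(z)=\sum_l\hat\pi_lh(\hat w_l)$.

By \eqref{filt} and integration by parts, $x=e^{-a_2T}\xi(d)$ for $\theta\ge\theta_0$. The three terms of \eqref{crpb} then act in turn. The first sets $y=e^{-a_3T}\Gamma_T(\xi(d))$. The second multiplies $y$ by $e^{a_3T}$. The third gives $\hat w_l(t)=\phi^{T\varsigma(t/T)}(w_l)$, which is $\phi^t(w_l)$ for $t\ge\theta_*T$. So \eqref{blend} is the required accuracy, and $y$ is bounded uniformly in $T$.

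Only two expressions in \eqref{crp} depend on $T$: the coefficient of $f$ in \eqref{crpa} and the first term of \eqref{crpb}. Choose $a_2$, and then $a_3$, so that both have $C^r$ norm at most $e^{-T}$ as functions of $(\theta,x)$. This also bounds $x$.

Let $\chi$ be $C^\infty$ and supported in $(1/\gamma,\gamma)$, with $\chi(1)=1$. Multiply the two expressions for $T=T_k$ by $\chi(\rho T_k)$, and sum over all large $k$. The series converge in $C^r$, also with respect to $\rho$, because $\sum_kT_k^re^{-T_k}<\infty$. At $\rho=1/T_k$ only the $k$th term is nonzero. Thus \eqref{crp} has the form \eqref{mach} with a single $C^r$ map $F$.
\end{Proof}

We can now characterize the classes that can be rejected.

\begin{Theorem}\label{th1}
Under Assumption~\ref{as1}, let $\DD$ be a stationary class and let $1\le r<\infty$. Problem~\ref{pb} can be solved exponentially by a $C^r$ law if and only if $\DD$ is generated by a $C^r$ exosystem and is predictable. Predictability is necessary for an exponential solution even if the law is only locally Lipschitz.
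\end{Theorem}

\begin{Proof}
Sufficiency follows from Lemmas~\ref{l1} and \ref{l2}.

For necessity, let a locally Lipschitz law achieve \eqref{expo}. Take $v_c=0$ and $\tilde x(0)=0$, give all followers the same disturbance $d$, and fix a follower $i$. Since $p^*$ is constant,
\begin{align}\label{cl}
\dot\zeta=G(\zeta,\tilde x),\qquad\dot v_i=H(\zeta,\tilde x)+d,
\end{align}
where $G$ and $H$ are as regular as the law.

Let $d\in\DD$. By stationarity, for each integer $k\ge0$ there is $d^k\in\DD$ with $d^k(\cdot+k)=d$. Let $\zeta^k$ be the response to $d^k$. By \eqref{expo} and the Arzel\`a--Ascoli theorem, a subsequence of $\zeta^k(\cdot+k)$ converges locally uniformly to a function $w$ with $\|w\|\le C$. Passing to the limit in the integral form of \eqref{cl} gives
\begin{align*}
\dot w=G(w,0),\qquad d=-H(w,0).
\end{align*}
So $\DD$ is generated by a $C^r$ exosystem if the law is $C^r$. In any case, the members of $\DD$ have a common Lipschitz constant $\ell$.

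Let $L>0$ be a Lipschitz constant of the closed-loop vector field on the compact set given by \eqref{expo}. Put $a=L+\lambda$, and choose $\theta_0\in[3/4,1)$ with $L(1-\theta_0)\le\lambda/4$. Suppose $\|d-d'\|_{\theta_0T}\le e^{-aT}$, and mark the response to $d'$ by primes. Gronwall's inequality for the closed loop gives $\|\zeta-\zeta'\|\le Ce^{-\lambda T}$ at time $\theta_0T$.

On $[\theta_0T,T]$, both $\|\tilde x\|$ and $\|\tilde x'\|$ are at most $Ce^{-3\lambda T/4}$. Gronwall's inequality for the first equation of \eqref{cl} alone now gives $\|\zeta-\zeta'\|\le Ce^{-\lambda T/2}$ there. By the second equation, the integral of $d-d'$ over any subinterval of length $\Delta\le1$ has norm at most $Ce^{-\lambda T/2}$. Hence
\begin{align*}
\|d-d'\|\le Ce^{-\lambda T/2}/\Delta+2\ell\Delta\quad\text{on }[\theta_0T,T].
\end{align*}
Taking $\Delta=e^{-\lambda T/4}$ proves \eqref{pred} with $b=\lambda/5$.
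\end{Proof}

\begin{Remark}
The first condition of Theorem~\ref{th1} is the internal model principle, and the limit argument for it is standard \cite{bi03,sontag03}. The theorem identifies what must be added for the converse. The necessity proof does not use the distributed structure, so a centralized law cannot reject more. Also, if a stationary class generated by a $C^\infty$ exosystem is rejected exponentially by a locally Lipschitz law, then it is rejected exponentially by a $C^r$ law for each finite $r$.
\end{Remark}

For analytic exosystems, predictability is automatic. The proof applies the ascending chain argument of \cite{gk01,fy97} to pairs of states.

\begin{Lemma}\label{l3}
Let $S,h$ be real analytic on $\RR^q$, and let $K$ be compact. There are $L>0$ and a $C^\infty$ matrix function $\Psi$ supported in $(0,1)$ such that, for all $d,d'\in\DD(K)$ and $t\ge0$,
\begin{align}\label{noeth}
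\|d(t)-d'(t)\|\le2e^{Lt}\Big\|\int_0^1\Psi\,(d-d')\Big\|.
\end{align}
In particular, $\DD(K)$ is predictable with any $\theta_0\in(0,1)$ and $b>0$.
\end{Lemma}

\begin{Proof}
Let $h_0=h$, $h_{k+1}=\frac{\partial h_k}{\partial w}S$ and $D_k(w,w')=h_k(w)-h_k(w')$. The ring of analytic germs at a point of $K\times K$ is Noetherian. Hence, near that point,
\begin{align}\label{ideal}
D_N=\sum_{k<N}A_kD_k
\end{align}
for some $N\ge1$ and analytic matrices $A_k$. Differentiating along $(S(w),S(w'))$ gives such an identity for every larger $N$, on the same neighborhood. By compactness, there is one $N$ with $\|D_N\|\le C\sum_{k<N}\|D_k\|$ on $K\times K$.

Let $e=d-d'$ and $E=\col(e,\dot e,\dots,e^{(N-1)})$. It follows that $\|\dot E\|\le L\|E\|$ for some $L$, so $\|E(t)\|\le e^{Lt}\|E(0)\|$.

Choose $C^\infty$ functions $\psi_j$, $0\le j<N$, supported in $(0,1)$, such that $\int\psi_j(s)s^k/k!\,ds$ is one for $k=j$ and zero for the other $k<N$. For $0<\Delta\le1$, let $\Psi$ stack the blocks
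\begin{align}\label{psi}
\Psi_j(t)=\Delta^{-j-1}\psi_j(t/\Delta)I_m.
\end{align}
Taylor's formula gives $\|\int\Psi e-E(0)\|\le C\Delta\|E(0)\|$. So \eqref{noeth} holds for every sufficiently small $\Delta$. It implies \eqref{pred} with $a=L+b+1$.
\end{Proof}

\subsection{The bound of the disturbances is unknown}

We next let an adaptive variable move slowly through a sequence of internal models.

\begin{Lemma}\label{l4}
Let $1\le r\le\infty$. Suppose the classes $\DD_1\subseteq\DD_2\subseteq\cdots$ have $C^r$ predictors with parameters $(1/2,1)$ and of order at most $\nu$. Under Assumption~\ref{as1}, one $C^r$ law, with $\dim\zeta_i=O(m+\nu)$, solves Problem~\ref{pb} for $\bigcup_R\DD_R$.
\end{Lemma}

\begin{Proof}
We may assume that all orders equal $\nu$ and that the bounds $\bar z_R$ increase with $R$. Let $\mathcal F_R,\mathcal Y_R$ be as in \eqref{im2}, and let $\tau_R$ be as in Lemma~\ref{l1}(ii). All these models share one clock.

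Choose numbers $\kappa_R\ge1+\ln\tau_R$ with $\kappa_{R+1}\ge\kappa_R+6$. Choose $C^\infty$ functions $\omega_R,\alpha_R:\RR\to[0,1]$ such that
\begin{itemize}
\item $\omega_R$ is supported in $(\kappa_R-1,\kappa_{R+1}+1)$, and $\sum_R\omega_R=1$ on $[\kappa_1,\infty)$;
\item $\alpha_R$ is supported in $(\kappa_R-4,\kappa_{R+1}+2)$, and equals one on $[\kappa_R-3,\kappa_{R+1}+1]$.
\end{itemize}
The $\alpha_R$ with indices of equal parity have disjoint supports. Use \eqref{base}, \eqref{clock} and, for $j=0,1$,
\begin{align*}
\dot Z^j&=\sum_{R\equiv j\ (\mathrm{mod}\ 2)}\alpha_R(\kappa)\mathcal F_R(c,Z^j,f),\\
\hat d&=\sum_R\omega_R(\kappa)\mathcal Y_R(c,Z^{R\bmod2}),\\
\dot{\hat f}&=-\hat f+\hat d,\quad\dot\mu=\|f-\hat f\|^2,\\
\dot\kappa&=c_0\tanh(\mu-\kappa),
\end{align*}
with the new states starting from zero. The sums are locally finite, so the law is $C^r$.

The inequality $\kappa\le\mu$ is preserved. Thus $0\le\dot\kappa\le1/\tau$ and $\kappa\le\ln\tau$. While $\alpha_R(\kappa)>0$, the state $Z^{R\bmod2}$ has been driven only by models of index at most $R$. By Lemma~\ref{l1}(i), its blocks are bounded by $\bar z_R+1$. In particular, the solution exists for all time.

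Let $d\in\DD_{R_0}$, and suppose $\mu\to\infty$. Then $\kappa\to\infty$, since otherwise $\dot\kappa\ge1/(2\tau)$ eventually. Take a large $\tau$ and any $R$ with $\omega_R(\kappa)>0$ at $\tau$. Then $R\ge R_0$ and $\tau\ge e^\kappa>\tau_R$. On $[\tau/4,\tau]$, $\kappa$ varies by at most $\ln4<2$, so $\alpha_R(\kappa)=1$ there. Also, $\|f\|\le\bar d_{R_0}+1\le\bar d_R+1$ there. Lemma~\ref{l1}(ii) gives $\|\hat d-d\|\le2e^{-\tau/2}$. Then $f-\hat f$ is square integrable, which contradicts $\mu\to\infty$.

Hence $\mu$, $\kappa$, $Z^j$, $\hat d$ and $\hat f$ are bounded. The vector $e=\col(f_i-\hat f_i)$ is square integrable and has a bounded derivative, so $e\to0$. Since $\col(d_i-\hat d_i)=\dot e+e$, equation \eqref{err} gives
\begin{align*}
\tfrac{d}{dt}(\tilde x-B_ce)=A_c(\tilde x-B_ce)+(A_c+I)B_ce.
\end{align*}
Therefore $\tilde x\to0$, and $\eta=v-f$ is bounded.
\end{Proof}

\begin{Theorem}\label{th2}
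Under Assumption~\ref{as1}, let $S,h$ be real analytic on $\RR^q$, and let $1\le r<\infty$.
\begin{enumerate}
\item[(i)] For any compact $K$ and any $\lambda>0$, a $C^r$ law solves Problem~\ref{pb} for $\DD(K)$ exponentially with rate $\lambda$.
\item[(ii)] One $C^r$ law solves Problem~\ref{pb} for the outputs of all solutions of \eqref{exo} that are bounded on $[0,\infty)$.
\end{enumerate}
In both cases, $\dim\zeta_i=O(m+q^2)$ with an absolute constant.
\end{Theorem}

\begin{Proof}
By Lemmas~\ref{l2} and \ref{l3}, every $\DD(K)$ has a $C^r$ predictor with parameters $(1/2,b)$ for any $b$, and its order depends only on $q$. For (i), apply Lemma~\ref{l1} with $b=2\lambda$. For (ii), apply Lemma~\ref{l4} to $\DD_R=\DD(\{\|w\|\le R\})$.
\end{Proof}

\begin{Remark}
Suppose it is only known that the disturbance is a polynomial output of a bounded solution of a polynomial system, with given upper bounds on the dimension and the degrees. Appending the unknown coefficients to $w$ as constant states gives a single polynomial exosystem. So Theorem~\ref{th2}(ii) applies with no knowledge of the coefficients or the amplitude.
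\end{Remark}

Analyticity cannot be weakened to infinite differentiability, even if no convergence rate is required.

\begin{Proposition}\label{pr1}
There are a $C^\infty$ exosystem and a compact $K$ such that no locally Lipschitz law solves Problem~\ref{pb} for $\DD(K)$.
\end{Proposition}

\begin{Proof}
We use a suspension of the baker's map. Let $\beta_1,\dots,\beta_4$ be bumps on the successive quarters of $[0,1]$, extended with period one. They are $C^\infty$ functions of the state of a harmonic oscillator. Let $\chi$ be $C^\infty$, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Consider
\begin{align*}
\dot w_1&=-\beta_3\chi(w_2)+(\ln3)\beta_4w_1,\\
\dot w_2&=-(\ln3)\beta_1w_2+\beta_2\chi(w_1),
\end{align*}
with output $d=\beta_3\chi(w_2)\,\col(1,0,\dots,0)$.

Given $s_0,s_1,\ldots\in\{0,1\}$, start from $w_1=\sum_js_j3^{-j}$ and $w_2=0$. By induction, $w_1(k)=\sum_js_{k+j}3^{-j}$, both states stay in $[0,3/2]$, and the first component of $d$ is $s_k\beta_3$ on $[k,k+1]$.

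Consider any locally Lipschitz law, in the setting of \eqref{cl}, and fix an integer $M$. Suppose that, from one state at time $k$, both values of $s_k$ lead to
\begin{align}\label{small}
\|\zeta\|\le M,\quad\|\tilde x\|\le\eps\quad\text{on }[k,k+1],
\end{align}
where $\eps\le1$. By Gronwall's inequality, the two controls differ by at most $C\eps$, with $C$ depending on $M$. Integrating the second equation of \eqref{cl} gives $1\le C\eps$. This is false for a small $\eps=\eps(M)$.

Now let the $s_k$ be independent fair coin tosses. Given the earlier tosses, \eqref{small} has probability at most $1/2$. So, for each $k_0$, it holds for all $k\ge k_0$ with probability zero. Taking the union over $M$ and $k_0$ shows that the law fails for almost every sequence.
\end{Proof}

\subsection{Infinitely differentiable control laws}

The constant $a_3$ in \eqref{crp} grows with $r$, so that construction does not give a $C^\infty$ law. We will replace the table $\Gamma_T$ by a finite computation.

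Call a set or function \emph{definable} if it is globally subanalytic, that is, definable in the structure $\RR_{\rm an}$. This includes semialgebraic sets and compact sets given by finitely many analytic inequalities. It also includes the restriction to a compact definable set of a function analytic near it, and it is preserved by first-order definitions. We use the following known facts.
\begin{enumerate}
\item[(F1)] A definable family of nonempty sets has a definable selection. The finite members of a definable family have bounded cardinality \cite[Chs.~3, 6]{vdd98}.
\item[(F2)] For a definable function on $\RR^N$, let $\Sigma$ be the closure of its set of discontinuities. Then $\dim\Sigma<N$, and hence there is a direction in which every line meets $\Sigma$ in a finite set \cite[Chs.~3, 4, 7]{vdd98}.
\item[(F3)] A positive definable function of $\eps\in(0,1)$ is at least $\eps^A$ for some $A>0$ and all small $\eps$. If $g_1,g_2$ are continuous and definable on a compact set, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le C|g_2|^\alpha$ for some $\alpha>0$ \cite{dm96}.
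\item[(F4)] For every definable function there are finitely many \emph{terms} such that, at each point, the function equals one of them \cite[Sec.~2]{dmm94}. Terms are built from variables and real constants by sums, products, inverses, $k$th roots and restricted analytic functions. The latter are analytic near a cube $[-1,1]^k$ and are set to zero outside it. The inverse of zero and the roots of nonpositive numbers are set to zero.
\end{enumerate}

Next, call the components of $z$ \emph{registers}. An \emph{instruction} is the time-$T$ flow of a fixed $C^\infty$ vector field $X(\rho,z)$, with $\rho=1/T$. System \eqref{mach} executes any finite list $X_1,X_2,\dots$ of instructions exactly, within any given subinterval of $0<\theta<1$. It suffices to put $\sum_l\beta_l(\theta)X_l$ in $F$, with bumps $\beta_l$ on consecutive intervals.

Fix a $C^\infty$ function $\chi_0:\RR\to[0,1]$ that is one on $(-\infty,1]$ and zero on $[2,\infty)$. We need three operations, each of which uses new registers.
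\begin{enumerate}
\item[(O1)] \emph{Evaluation.} For any $C^\infty$ function $g$ of $\rho$ and the old registers, the instruction $\dot y=\rho g$ writes $g$ in $y$.
\item[(O2)] \emph{Scaling.} Let $x,\ell$ be registers, with $|x|\le M$ for a constant $M\ge3$. Copy $x$ to $y$ and apply $\dot y=\ell\chi(y)y$, where $\chi\ge0$ is $C^\infty$, has compact support and equals one on $[-M,M]$. The result is $xe^{\ell T}$ if this number lies in $[-M,M]$. Otherwise it has the same sign and modulus at least $M$.
\item[(O3)] \emph{Logarithm.} Let $k>0$ be a constant, and let $\chi$ be as in (O2). Copy $x$ to $y$ and apply
\begin{align*}
\dot y=(k+1)\chi(y)y,\quad\dot\ell=-\rho(k+1)\chi_0(y).
\end{align*}
If $e^{-kT}\le x\le1$ and $T\ge1$, then $y$ passes $2$, and $\ell$ ends at $-\rho\int_x^2\chi_0(y)\,dy/y$. Adding $\rho\int_1^2\chi_0(y)\,dy/y$ by (O1) gives $T^{-1}\ln x$.
\end{enumerate}
For bounded inputs, each operation keeps all registers bounded uniformly in $T\ge1$. This remains true when the inputs lie outside the range in which the stated result is obtained.

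\begin{Lemma}\label{l5}
Let $S,h$ and finitely many scalar functions $V_j$ be real analytic on $\RR^q$. Suppose $K=\{w:V_j(w)\le0\text{ for all }j\}$ is nonempty, compact and forward invariant. Then, for any $b>0$, $\DD(K)$ has a $C^\infty$ predictor with parameters $(1/2,b)$.
\end{Lemma}

\begin{Proof}
Cut off $S$ and $h$ smoothly outside a neighborhood of $K$, and define $d_w$ as in the proof of Lemma~\ref{l2}. With $\Psi$ from Lemma~\ref{l3}, let $\Phi(w)=\int\Psi d_w$. This map is $C^\infty$, and it is analytic near $K$. Put $\eps=e^{-aT}$, where $a$ is chosen in Step~4, and let $T$ be large.

\emph{Step 1: sampling.} Let $\beta\ge0$ be $C^\infty$, supported in $(1/8,3/8)$ and equal to one near $1/4$. Put $a_0=\int_0^{1/4}\beta$. While $\theta<1/8$, write $y=e^{-a_0T}$ by (O1) and (O2). Then, with $\chi$ as in (O2), let
\begin{align*}
\dot y=\beta(\theta)\chi(y)y,\qquad\dot\xi=\beta(\theta)(\Psi-\Psi')(\ln y)\,f.
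\end{align*}
Here $(\Psi-\Psi')(\ln y)$, extended by zero, is a $C^\infty$ function of $y$ supported in $(1,e)$. The register $y$ is now nondecreasing, and it equals $e^{t-T/4}$ for $0\le t-T/4\le1$. By \eqref{filt}, $\xi$ stays bounded and ends at $\Phi(w(T/4))$, where $w(\cdot)$ is a solution in $K$ that generates $d$.

\emph{Step 2: an inverse given by terms.} By (F1), there is a definable map $\sigma$ such that $\sigma(\xi')$ minimizes $\|\Phi(w)-\xi'\|$ over $w\in K$. By (F4), there is a finite list of vectors of terms, one of which equals $\sigma(\xi')$ at each $\xi'$. Let $\vartheta(\xi')$ be the minimum of one and the nonzero absolute values of all their subterms at $\xi'$. This function is positive and definable.

Apply (F2) to $\vartheta$. Together with (F1), it gives a unit vector $\bm u$ and an integer $P$ such that every line parallel to $\bm u$ meets $\Sigma$ in fewer than $P$ points. So $\vartheta$ is continuous at one of the points $\xi+j\eps\bm u$, $1\le j\le P$. By compactness, the left-hand side of
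\begin{align}\label{cond}
\inf_{\xi\in\Phi(K)}\ \max_{1\le j\le P}\vartheta(\xi+j\eps\bm u)\ge\eps^A
\end{align}
is positive for each $\eps>0$. It is a definable function of $\eps$, so \eqref{cond} holds for some $A$ and all small $\eps$, by (F3).

A \emph{variant} of a vector of terms is obtained by replacing some occurrences of inverses, roots and restricted analytic functions by zero, and writing each remaining $x^{-1}$ as $x(x^2)^{-1}$. There are finitely many variants. By \eqref{cond}, for some $j$, some variant takes the value $\sigma(\xi')$ at $\xi'=\xi+j\eps\bm u$ and is \emph{regular} there. This means that its restricted analytic functions are evaluated in their cubes and that its powers have bases at least $\eps^{2A}$.

\emph{Step 3: evaluation.} Say that a number $x$ is \emph{stored} if a register contains $e^{-kT}x$ for a constant $k\ge0$ fixed by the design. By (O2), we can increase $k$, and we can reduce it to zero if $x$ is bounded by a known constant. By (O1) and (O2), the points $\xi+j\eps\bm u$, constants, and sums and products of stored numbers can be stored.

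For a restricted analytic function, recover its arguments by (O2), and apply (O1) to a $C^\infty$ extension from the cube. For a power $x^s$ with $x\ge e^{-2AaT}$, first increase $k$ so that the register is at most one. Then (O3) and (O1) give the bounded number $T^{-1}\ln x$. Apply (O2) to the number one with $\ell=sT^{-1}\ln x-k'$, where the constant $k'$ makes $\ell\le0$. This stores $x^s$.

Thus a fixed list of instructions evaluates a variant exactly whenever it is regular, and returns a bounded value otherwise. Run these lists for all variants and all $j$, and reduce $k$ to zero. Then apply a bounded $C^\infty$ map, independent of $a$, that is the identity on $K$. We obtain finitely many candidates $\hat w_l$ in a fixed ball. Since $\xi\in\Phi(K)$, at least one of them satisfies
\begin{align}\label{good}
\hat w_l\in K,\qquad\|\Phi(\hat w_l)-\xi\|\le2P\eps.
\end{align}

\emph{Step 4: weights and replay.} By (O1), and by (O2) with $\ell=a$, compute
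\begin{align*}
\chi_0\big(\|\Phi(\hat w_l)-\xi\|^2/\eps\big)\prod_j\chi_0\big(V_j(\hat w_l)/\eps\big).
\end{align*}
Saturation in (O2) does not change this number. It equals one for a candidate that satisfies \eqref{good}. The sum over $l$ is thus at least one, and (O1) normalizes these numbers to weights $\hat\pi_l$ with sum one.

If $\hat\pi_l>0$, then $\|\Phi(\hat w_l)-\xi\|^2\le2\eps$ and all $V_j(\hat w_l)\le2\eps$. Apply (F3), on the fixed ball, to the distance from $K$ and to $\max(0,\max_jV_j)$. It gives $w'\in K$ with $\|\hat w_l-w'\|\le C\eps^\alpha$, where $\alpha\in(0,1/2]$ does not depend on $a$. Then $\|\Phi(w')-\xi\|\le C\eps^\alpha$.

By invariance, $d_{w'}\in\DD(K)$. So \eqref{noeth} and Gronwall's inequality give
\begin{align*}
\|d_{\hat w_l}(t)-d(T/4+t)\|\le Ce^{L't}\eps^\alpha,
\end{align*}
with $L'$ independent of $a$. Choose $a=(L'+b+1)/\alpha$.

Execute the instructions of Steps 3 and 4 while $3/8<\theta<7/16$. Then let $\dot{\hat w}_l=\varsigma'(\theta)S(\hat w_l)$, where $\varsigma$ is $C^\infty$ and nondecreasing, zero for $\theta\le7/16$, and equal to $\theta-1/4$ for $\theta\ge1/2$. The output $Y=\sum_l\hat\pi_lh(\hat w_l)$ is within $e^{-bT}$ of $d$ on $[T/2,T]$. All registers are bounded, and $F$ is a finite sum of $C^\infty$ functions.
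\end{Proof}

\begin{Theorem}\label{th3}
Let Assumption~\ref{as1} hold.
\begin{enumerate}
\item[(i)] For $S,h,K$ as in Lemma~\ref{l5} and any $\lambda>0$, a $C^\infty$ law solves Problem~\ref{pb} for $\DD(K)$ exponentially with rate $\lambda$.
\item[(ii)] Let $S(w)$, $h(w)$ and finitely many $V_j(w,R)$ be polynomials. Suppose the sets $K_R=\{w:V_j(w,R)\le0\text{ for all }j\}$, $R=1,2,\dots$, are nonempty, compact, forward invariant and increasing. Then one $C^\infty$ law solves Problem~\ref{pb} for $\bigcup_R\DD(K_R)$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Part (i) follows from Lemmas~\ref{l1} and \ref{l5}. For (ii), by Lemma~\ref{l4}, it suffices to bound the order in Lemma~\ref{l5} uniformly in $R$. Apart from fixed data, this order depends only on $N$ in \eqref{ideal}, on the number and lengths of the terms, and on $P$.

By Hilbert's basis theorem, \eqref{ideal} holds globally with polynomial $A_k$. So one $N$ serves for all $R$.

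Let $\delta\ge1$ bound the degrees of $S$ and $h$. Let $s\ge1$ be such that $K_R\subseteq\{\|w\|\le s\}$. The scaled state $\bar w=w/s$ satisfies
\begin{align*}
\dot{\bar w}=s^{\delta-1}\bar S(\bar w,1/s),\qquad d=s^\delta\bar h(\bar w,1/s),
\end{align*}
with fixed polynomials $\bar S,\bar h$. By \eqref{psi}, the $j$th block of $\Phi$ on $K_R$ is
\begin{align*}
\Delta^{-j}s^\delta\,\Xi_j(w/s,\,1/s,\,\Delta s^{\delta-1}),
\end{align*}
provided that $\Delta s^{\delta-1}\le\Delta_0$. Here $\Delta_0>0$ is fixed, and $\Xi_j$ is a fixed function, analytic near $\{\|\bar w\|\le1\}\times[0,1]\times[0,\Delta_0]$. Lemma~\ref{l3} allows such a small $\Delta$.

Hence the minimization problem in Step~2 is definable jointly in $(\xi',R,s,\Delta)$, with $R$ real. By (F1) and (F4), one list of terms serves for all $R$, with $R,s,\Delta$ entering as constants. The intersections of the resulting sets $\Sigma$ with lines form one definable family. By (F1), one $P$ serves for all $R$ as well.
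\end{Proof}

\begin{Remark}
The disturbances of \cite{cheng23} are generated by harmonic oscillators whose frequencies are constant states. The norm of the state is conserved, so Theorem~\ref{th3}(ii) applies with balls $K_R$. If upper bounds on the amplitudes and frequencies are known, part (i) gives any exponential rate, uniformly, even when amplitudes vanish or frequencies coalesce.

For a chaotic example, let $d=\Theta\,\col(w_1,w_2,w_3)$, where
\begin{gather*}
\dot w_1=a_1(w_2-w_1),\quad\dot w_2=a_2w_1-w_2-w_1w_3,\\
\dot w_3=w_1w_2-a_3w_3,
\end{gather*}
and the matrix $\Theta$ and the numbers $a_j>0$ are unknown. Put $V=w_1^2+w_2^2+(w_3-a_1-a_2)^2$. If $1/R\le a_j\le R$, then $\dot V\le-V/R+4R^3$. So the inequalities $V\le4R^4$, $Ra_j\ge1$, $a_j\le R$ and $\mathrm{tr}(\Theta^T\Theta)\le R$ define suitable sets $K_R$. One $C^\infty$ law therefore rejects these disturbances for all parameters and all initial states of the exosystem.
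\end{Remark}

\section{Conclusion}\label{s4}

For finite $r$, we have determined the stationary disturbance classes that a $C^r$ bearing-based law with bounded state can reject with uniform exponential convergence. They are those that are generated by a $C^r$ exosystem and are predictable. Bounded solutions of analytic exosystems can always be handled, and only asymptotic convergence is claimed when their bounds are unknown. Under the invariance conditions of Theorem~\ref{th3}, the law can be $C^\infty$. We have not decided whether the conditions of Theorem~\ref{th1} suffice for $r=\infty$, or whether the initial state of the compensator can be left arbitrary. Since our laws amplify exponentially small signals, accuracy under noise would need a separate study.

\end{document}
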